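\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}

\title{Fair Classification via a Weighted Quantile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Alabdulmohsin (2020) says that the most accurate classifier obeying group-wise affine constraints thresholds the Bayes regressor and randomizes only at the threshold. We give a short proof for arbitrary distributions and arbitrary signed constraint weights. Complementing the prediction wherever the weight is negative turns each constraint into a quota, which one quantile fills exactly. A one-line identity then shows that the resulting rule is optimal and identifies all other optimal rules. No regularization, duality, compactness or separation theorem is used. The printed statement needs a correction: the threshold is an affine function of the weight, as it is in the original derivation, and ties are broken according to the sign of the weight. Two four-point examples show that neither dependence can be dropped. We prove the corrected theorem under the original hypotheses, and recover the printed formula on every part of a group where the weight is constant.
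\end{abstract}

\section{Introduction}
Classifiers that decide on loans, jobs or medical care are often required to treat demographic groups alike. A common way to comply is to learn a score without regard to fairness and to choose thresholds for it afterwards. This practice is justified when the best fair classifier is itself a thresholding rule.

To make this precise, let $(\bx,\by)$ be a random pair in $\mathcal{X}\times\{0,1\}$ with Bayes regressor $\eta(x)=p(\by=1\,|\,\bx=x)$. A \emph{rule} is a measurable map $f:\mathcal{X}\to[0,1]$. At $x$, it predicts $1$ with probability $f(x)$ using an independent coin. We denote its misclassification probability by $R(f)$. Fix a finite or countable measurable partition $\mathcal{X}=\cup_k X_k$ into \emph{groups} of positive probability.

\begin{definition}[Group-wise Affine Constraints]\label{def:constraints}
Given integrable weights $w_k:X_k\to\mathbb{R}$ and numbers $b_k\in\mathbb{R}$, a rule $f$ is feasible if
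\begin{equation}\label{eq:constraints}
\E[w_k(\bx)\,f(\bx)\,|\,\bx\in X_k]=b_k\qquad\text{for all }k.
\end{equation}
It is optimal if it is feasible and no feasible rule has a smaller error.
\end{definition}

Theorem 1 of Alabdulmohsin \cite{alabdulmohsin2020} assumes only that some constant rule $f\equiv c$ with $0<c<1$ is feasible. It asserts that the optimal rule is then
\begin{equation}\label{eq:printed}
\I\{\eta(x)>t_k\}+\tau_k\,\I\{\eta(x)=t_k\},\qquad x\in X_k,
\end{equation}
for some $t_k,\tau_k\in[0,1]$. The argument given there adds a quadratic penalty, applies strong duality over a space of functions, eliminates two function-valued multipliers, and sends the penalty to zero.

In this paper, we replace that argument with the choice of one quantile per group. First, we settle the correct statement. Read literally, (\ref{eq:printed}) is false, even for statistical parity. The last display of the proof in \cite{alabdulmohsin2020} compares $2\eta(x)-1$ with a multiple of $w_k(x)$, and this dependence on the weight is missing from (\ref{eq:printed}). Second, we prove the corrected statement with no added assumption. The entire proof is the three steps of Appendix \ref{app:main}. Third, the same steps show that an optimal rule exists and give the excess error of every feasible rule exactly.

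\section{Related Work}
The shape of the optimal rule is known, and each device in our proof is classical. Our contribution is to combine them so that signed weights, atoms, existence and necessity are handled by one short argument.

\textbf{Thresholding Rules:} Corbett-Davies et al.\ \cite{corbett2017} obtained group-specific thresholds when $\eta(\bx)$ has a positive density. Menon and Williamson \cite{menon2018} and Celis et al.\ \cite{celis2019} derived instance-dependent thresholds, like those below, by Lagrangian duality. Chen et al.\ \cite{chen2024} flip the unconstrained Bayes classifier according to a ratio of bias to confidence, which they assume to be continuously distributed. For one constraint, their score is the reciprocal of the ratio we use. Agarwal and Deshpande \cite{agarwal2022} allow atoms by thresholding on probability mass, for three particular criteria with an observed sensitive attribute.

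\textbf{Hypothesis Testing:} Randomizing at a quantile, and then comparing pointwise with a competitor, is the classical proof of the Neyman--Pearson lemma \cite{neyman1933,lehmann2005}, in which the weight is nonnegative. We borrow both steps. The recent proof of that lemma by Tabri \cite{tabri2026} keeps the quantile step and obtains the comparison from a matching problem. Signed weights fall under the generalized lemma, whose existence and necessity parts go back to Dantzig and Wald \cite{dantzig1951}; see \cite[Theorem 3.6.1]{lehmann2005}.

\textbf{Linear Disparities:} The closest work is that of Zeng et al.\ \cite{zeng2022,zeng2024}, who connected fair classification with the generalized Neyman--Pearson lemma. They cover linear disparity measures, approximate fairness, and decision boundaries of positive probability. We compare the arguments in Section \ref{sect:comparison}.

\textbf{Other Settings:} Filling a quota in order of value per unit weight is Dantzig's solution of the continuous knapsack problem \cite{dantzig1957}. Replacing a variable $f$ by $1-f$ to remove a negative coefficient is a standard reduction in that subject \cite{martello1990}. Quantiles of ratios, weighted by the absolute value of the denominator, already appear in the line-fitting method of Boscovich and Laplace; see \cite[Chapter 1]{koenker2005}.

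\section{Preliminaries}
Write $h=2\eta-1$ and $w^{\pm}=\max\{\pm w,0\}$. We omit the argument $\bx$ inside expectations. Given $\bx$, a rule $f$ errs with probability $\eta(1-f)+(1-\eta)f$, so
\begin{equation}\label{eq:risk}
R(f)=\E[\eta]-\E[hf].
\end{equation}
The following is the corrected form of \cite[Theorem 1]{alabdulmohsin2020}. Like (\ref{eq:printed}), it has two scalar parameters per group.

\begin{theorem}\label{thm:main}
Suppose that a constant rule $f\equiv c$ with $0<c<1$ is feasible. Then there exist $\mu_k\in\mathbb{R}$ and $\tau_k\in[0,1]$ such that the rule
\begin{equation}\label{eq:rule}
f^\star(x)=\I\{\eta(x)>t(x)\}+\theta(x)\,\I\{\eta(x)=t(x)\}
\end{equation}
is feasible, where for $x\in X_k$:
\begin{equation*}
t(x)=\frac{1+\mu_k w_k(x)}{2},\qquad
\theta(x)=\begin{cases}\tau_k,&\text{if }w_k(x)\ge0,\\ 1-\tau_k,&\text{if }w_k(x)<0.\end{cases}
\end{equation*}
Moreover, every feasible rule $f$ satisfies
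\begin{equation}\label{eq:excess}
R(f)-R(f^\star)=2\,\E\big[\,|\eta-t|\cdot|f-f^\star|\,\big].
\end{equation}
Hence $f^\star$ is optimal, and a feasible rule is optimal if and only if it equals $f^\star$ almost surely on $\{\eta\ne t\}$.
\end{theorem}

If the optimal rule is unique, it is therefore $f^\star$. In general, optimal rules can differ at the threshold: when $\eta\equiv1/2$, every feasible rule is optimal. The printed formula is recovered as follows.

\begin{proposition}\label{prop:constant}
On any subset of $X_k$ where $w_k$ is constant, $f^\star$ has the form (\ref{eq:printed}), with a constant threshold and a constant tie probability, both in $[0,1]$. In particular, (\ref{eq:printed}) holds as printed when each $w_k$ is constant on its group. In general, it holds once the groups are split into the level sets of their weights.
\end{proposition}

The next two examples show that neither $t$ nor $\theta$ can be taken constant on a whole group. Both use the single group $\mathcal{X}=\{1,2,3,4\}$ and a sensitive class $S=\{1,2\}$ of probability $1/2$. The constraint is statistical parity, that is, $w=1_S-1/2$ and $b=0$. Every constant rule is feasible.

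\begin{example}[The threshold depends on the weight]\label{ex:threshold}
Let $\bx$ be uniform and $\eta=(1,\frac35,\frac25,0)$. Every feasible $f$ has $\E[hf]=\E[(h-w)f]$, where $h-w=(\frac12,-\frac3{10},\frac3{10},-\frac12)$. Among all rules, the last expectation is maximized only by $(1,0,1,0)$. This rule is feasible, so it is the unique optimum. It rejects at $\eta=3/5$ and accepts at $\eta=2/5$, whereas (\ref{eq:printed}) is nondecreasing in $\eta$.
\end{example}

\begin{example}[Tie-breaking depends on its sign]\label{ex:ties}
Let the points have probabilities $(\frac16,\frac13,\frac13,\frac16)$ and let $\eta=(1,\frac12,\frac12,0)$. The constraint reads $f(1)+2f(2)=2f(3)+f(4)$, and $\E[hf]=(f(1)-f(4))/6$. Thus $f$ is optimal exactly when $f(1)=1$, $f(4)=0$ and $f(3)-f(2)=1/2$. Now consider (\ref{eq:rule}) with a constant $\theta$. If $\mu=0$, it takes equal values at the points $2$ and $3$. If $\mu\neq0$, both values lie in $\{0,1\}$. In neither case is it optimal. Theorem \ref{thm:main} holds with $\mu=0$ and $\tau=1/4$, which give $f^\star=(1,\frac14,\frac34,0)$.
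\end{example}

\section{Fair Classification via a Weighted Quantile}
We now describe how the parameters are found. Condition on one group and drop its index. Let $g=f$ where $w\ge0$ and $g=1-f$ where $w<0$. Then $wf+w^-=|w|\,g$, so the constraint becomes a quota with nonnegative weights:
\begin{equation*}
\E[\,|w|\,g\,]=b+\E[w^-].
\end{equation*}
We fill this quota in decreasing order of the ratio $h/w$. The ratio at which we stop is $\mu$, and the fraction we take of the instances with that ratio is $\tau$. Next, we specialize to the two fairness criteria of \cite{alabdulmohsin2020}, keeping the names used there.

\subsection{Conditional Statistical Parity}
This criterion asks that the prediction be uncorrelated with a sensitive attribute $\bs\in\{0,1\}$ inside each group. Put $\sigma(x)=p(\bs=1\,|\,\bx=x)$ and $\rho_k=p(\bs=1\,|\,\bx\in X_k)$. The covariance in question is $\E[(\sigma-\rho_k)f\,|\,\bx\in X_k]$, which vanishes for constant rules. Hence, Theorem \ref{thm:main} applies with $w_k=\sigma-\rho_k$ and $b_k=0$. If $\bs=1_S(\bx)$ for a set $S$, Proposition \ref{prop:constant} gives one constant threshold on $X_k\cap S$ and another on $X_k\setminus S$.

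\begin{example}
Example 2 of \cite{alabdulmohsin2020} has three points with probabilities $(\frac12,\frac13,\frac16)$, $\eta=(0,\frac12,1)$ and $\sigma=(\frac12,1,0)$. Here $w=(-1,5,-7)/12$, and the ratios $h/w$ are $(12,0,-\frac{12}7)$. The probabilities weighted by $|w|$ are $(3,10,7)/72$, and the quota is $10/72$. Filling it takes the first point and $7/10$ of the second. Thus $\mu=0$ and $f^\star=(0,\frac7{10},1)$. This agrees with the later version of the example in \cite{alabdulmohsin2021}; the value $1/2$ given in \cite{alabdulmohsin2020} does not meet the constraint.
\end{example}

\subsection{Predictive Equality}
This criterion asks that all groups have the same acceptance rate $\E[f\,|\,\bx\in X_k]=\rho$. It corresponds to $w_k\equiv1$ and $b_k=\rho$, so no correction to (\ref{eq:printed}) is needed.

\begin{proposition}\label{prop:equality}
Under predictive equality, a rule of the form (\ref{eq:printed}) attains the least error, whether the common rate $\rho\in[0,1]$ is prescribed or left free.
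\end{proposition}

\section{Analysis}
\subsection{Approximate Fairness}
Later work, such as \cite{zeng2024}, allows a tolerance in the constraint. The same proof covers this case.

\begin{proposition}\label{prop:approx}
Under the hypothesis of Theorem \ref{thm:main}, let $\epsilon_k\ge0$ and relax (\ref{eq:constraints}) to $|\E[w_kf\,|\,\bx\in X_k]-b_k|\le\epsilon_k$. Then the least error is still attained by a rule of the form (\ref{eq:rule}).
\end{proposition}

\subsection{Comparison of Proofs}\label{sect:comparison}
It is easy to check that a \emph{feasible} rule of the form (\ref{eq:rule}) is optimal. The work lies in showing that one exists, and this is where the proofs differ.

In \cite{alabdulmohsin2020}, the rule is a limit of solutions of penalized problems. The multiplier varies with the penalty, so a complete version of that proof must also establish convergence and determine the limit at the threshold. The textbook proof of the generalized Neyman--Pearson lemma \cite{lehmann2005} obtains an optimum from weak compactness and a multiplier from a supporting hyperplane, and it leaves the values at the threshold undetermined.

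Zeng et al.\ construct the multiplier directly. For demographic parity, \cite{zeng2022} inverts a difference of two tail probabilities and then determines two tie probabilities. For general weights, \cite{zeng2024} quotes the sufficiency part of the generalized lemma, first assumes that $\eta$ and the weight have densities, and treats general distributions separately in a supplement. (We compare with the arguments as laid out in the main texts of these papers, not line by line with their supplements.)

Complementing the prediction removes the need to study the disparity as a function of the multiplier. Up to a constant, it is the tail of a single positive measure, so its monotonicity, its one-sided limits and its range are those of a distribution function. Ties with positive weight and ties with negative weight merge into one atom of that measure, which one number splits. The price is that the argument is specific to one constraint per group. This is the full setting of \cite[Theorem 1]{alabdulmohsin2020}, but it does not include the overlapping constraints also treated in \cite{chen2024,dantzig1951,zeng2024}.

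\section{Concluding Remarks}
We showed that the optimal classifier under group-wise affine constraints can be read off from one weighted quantile per group. The proof needs only the existence of quantiles and a pointwise comparison of signs. It also shows how the original statement should be read: thresholds are constant on the level sets of the weights, but not necessarily on the groups.

\section*{Statement of Broader Impact}
This work is theoretical. It takes the fairness constraints and the distribution as given, and does not address whether a constraint suits an application. Example \ref{ex:threshold} may matter in practice, since it shows that the most accurate fair rule need not respect the order of the scores within a group.

\newpage
\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Each constraint involves one group, and both sides of (\ref{eq:excess}) are averages over the groups. We may therefore condition on one group $X$ and drop its index. Note that $2(\eta-t)=h-\mu w$.

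\textbf{The quantile.} Define the finite measure $\nu(A)=\E[\,|w|\,1_A]$ and the ratio $r=h/w$, with $r=0$ where $w=0$. Put $a=b+\E[w^-]$. We choose $\mu\in\mathbb{R}$ and $\tau\in[0,1]$ so that
\begin{equation}\label{eq:quantile}
\nu(r>\mu)+\tau\,\nu(r=\mu)=a.
\end{equation}
To see that this is possible, note that $b=c\,\E[w]$ gives $a=\E[c\,w^++(1-c)\,w^-]$. If $\nu=0$, then $a=0$ and any choice works. Otherwise $0<a<\nu(X)$, so the quantile $\mu=\inf\{s:\nu(r>s)\le a\}$ is finite. By continuity of measure, $\nu(r>\mu)\le a\le\nu(r\ge\mu)$, which yields $\tau$.

\textbf{Feasibility.} Let $g=\I\{r>\mu\}+\tau\,\I\{r=\mu\}$. The inequality $h>\mu w$ means $r>\mu$ where $w>0$, and $r<\mu$ where $w<0$. Hence $f^\star=g$ on the first set and $f^\star=1-g$ on the second, so $wf^\star=|w|\,g-w^-$ everywhere. By (\ref{eq:quantile}),
\begin{equation*}
\E[wf^\star]=a-\E[w^-]=b.
\end{equation*}

\textbf{Optimality.} If $f$ is feasible, then $\E[w(f^\star-f)]=0$. By (\ref{eq:risk}),
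\begin{equation*}
R(f)-R(f^\star)=\E[(h-\mu w)(f^\star-f)]=\E\big[\,|h-\mu w|\cdot|f^\star-f|\,\big],
\end{equation*}
because $f^\star=1\ge f$ where $h>\mu w$, and $f^\star=0\le f$ where $h<\mu w$. This is (\ref{eq:excess}).
\end{proof}

\section{Proof of Proposition \ref{prop:constant}}
\begin{proof}
Both $t$ and $\theta$ are constant on such a subset, so there is nothing to prove if $t\in[0,1]$. If $t<0$, then $f^\star=1$ there, which is (\ref{eq:printed}) with threshold $0$ and tie probability $1$. If $t>1$, then $f^\star=0$ there, which is (\ref{eq:printed}) with threshold $1$ and tie probability $0$.
\end{proof}

\section{Proof of Proposition \ref{prop:equality}}
\begin{proof}
For a prescribed $\rho\in(0,1)$, apply Theorem \ref{thm:main} with $c=\rho$, followed by Proposition \ref{prop:constant}. For $\rho\in\{0,1\}$, every feasible rule equals $\rho$ almost surely, and these two constants have the form (\ref{eq:printed}).

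It remains to show that the least error $V(\rho)$ at rate $\rho$ has a minimum on $[0,1]$. Let $f$ have rate $\rho$ in every group. Put $f'=(\rho'/\rho)f$ if $\rho'<\rho$, and $f'=1-\frac{1-\rho'}{1-\rho}(1-f)$ if $\rho'>\rho$. Then $f'$ has rate $\rho'$ in every group, and $f'-f$ does not change sign. By (\ref{eq:risk}), $|R(f')-R(f)|\le\E|f'-f|=|\rho'-\rho|$. Hence $V$ is $1$-Lipschitz and attains its minimum.
\end{proof}

\section{Proof of Proposition \ref{prop:approx}}
\begin{proof}
Condition on one group. Let $f_0$ be the rule (\ref{eq:rule}) with $\mu=0$ and $\tau=1/2$. By (\ref{eq:risk}), it has the least error among all rules. If $b_0=\E[wf_0]$ lies in $[b-\epsilon,b+\epsilon]$, we are done.

Otherwise $\E|w|>0$, and the endpoint of this interval nearest to $b_0$ is $b'=(1-\lambda)b+\lambda b_0$ for some $0\le\lambda<1$. Since $0<b+\E[w^-]<\E|w|$ and $0\le b_0+\E[w^-]\le\E|w|$, we have $0<b'+\E[w^-]<\E|w|$. Appendix \ref{app:main} uses $c$ only to obtain these inequalities. It therefore gives a rule $f^\star$ of the form (\ref{eq:rule}) with the least error subject to $\E[wf]=b'$.

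If $f$ meets the relaxed constraint, then $b'$ lies between $\E[wf]$ and $b_0$. Some convex combination $f'$ of $f$ and $f_0$ thus has $\E[wf']=b'$. Since $R$ is affine and $R(f_0)\le R(f)$, we conclude that $R(f^\star)\le R(f')\le R(f)$.
\end{proof}

\end{document}
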